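# UNIFORM R-QUADRATIC CONVERGENCE OF AN ACTIVE-SET NEWTON METHOD NEAR STABLY FINITE SOLUTIONS OF MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The active-set Newton method of Daryina, Izmailov and Solodov converges superlinearly to a solution of a mixed complementarity problem (MCP) under 2-regularity and weak regularity. Its radius of convergence can, however, collapse under arbitrarily small perturbations of the problem. We obtain a convergence theorem with uniform constants. It assumes $C^{2q+2}$ data and a multi-point error bound: the points with residual at most $\varepsilon$ are covered by a fixed number of balls of radius $O(\varepsilon^{1/q})$. This bound follows from 2-regularity alone. Under it, a safeguarded active-set method encloses all solutions in a ball of sufficiently small radius $\delta_0$, with error $\delta_0^{2^k}$ after $k$ iterations. All but a bounded number of its steps are Gauss–Newton steps, and accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ exact arithmetic operations and derivative evaluations. For $C^\infty$ data, we prove that the bound holds near a solution uniformly over small perturbations if, and only if, all small perturbations have finitely many solutions nearby. When this condition fails, every deterministic local method needs a power of $1/\varepsilon$ evaluations in the worst case. Our method uses higher derivatives, and its constants grow rapidly with the dimension.

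**Key words.** Mixed complementarity problem, error bound, perturbation, cluster of solutions, deflation, Newton method.

**AMS subject classifications.** 90C33, 65K05, 65H10.

## 1 Introduction

Let $F:\mathbf R^n\to\mathbf R^n$, and let $B=\{x\mid l_i\le x_i\le u_i,\ i=1,\dots,n\}$, where $-\infty\le l_i<u_i\le+\infty$. The *mixed complementarity problem* MCP($F$) asks for $x\in B$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in B$. Nonlinear equations, nonlinear complementarity problems and Karush–Kuhn–Tucker systems are special cases.

The solutions are the zeros of the natural residual
$$\Psi_F(x)=x-\Pi_B(x-F(x)),\qquad R_F(x)=\|\Psi_F(x)\|,$$
where $\Pi_B$ is the projection onto $B$. The $i$-th component of $\Psi_F(x)$ is the median of $x_i-l_i$, $F_i(x)$ and $x_i-u_i$. For any two mappings, $|R_F(x)-R_G(x)|\le\|F(x)-G(x)\|$.

At a solution $\bar x$, put
$$A=\{i\mid F_i(\bar x)=0\},\qquad A_+=\{i\mid l_i<\bar x_i<u_i\}.$$
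Daryina, Izmailov and Solodov [4] identify these sets by the technique of [6]. They fix the variables outside $A_+$ at their bounds and apply the Gauss–Newton method to $F_A=0$. Their main result [4, Theorem 3.1] gives local superlinear convergence for sufficiently smooth $F$ under two assumptions. One is 2-regularity at $\bar x$ of a smooth reformulation $\Psi_S$ of MCP. The other is *weak regularity*, which means that $\frac{\partial F_A}{\partial x_{A_+}}(\bar x)$ has full column rank.

This theorem concerns one exactly given problem. A small change of $F$ can remove a degenerate solution, or split it into a cluster of solutions with different index sets. The theorem may apply to each new solution, but with a radius that tends to zero with the perturbation (Example 5.1). We determine when fast convergence can be made uniform over such perturbations.

In Section 2, we introduce a multi-point error bound, which is implied by 2-regularity. We call a solution *stably finite* if every small smooth perturbation has only finitely many solutions near it. For $F\in C^\infty$, this qualitative property turns out to be equivalent to the multi-point bound holding uniformly over small perturbations.

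Section 3 presents the method. Under the multi-point bound of order $q$, and for $F\in C^{2q+2}$, its radius and cost depend only on $n$, the constants of that bound, and a bound on the derivatives. They do not depend on complementarity gaps, on singular values of Jacobians, or on distances between solutions. Weak regularity is not assumed. Near a stably finite solution, this gives the uniform cost $O(\log\log(1/\varepsilon))$.

Section 4 shows that without stable finiteness no deterministic method has such a uniform local guarantee. Comparisons and examples are collected in Section 5.

The improvement has a price. The method evaluates derivatives of order up to $2q+1$, and it verifies its steps by semialgebraic tests. The cost of a test is bounded, but grows rapidly with $n$ and $q$. The results are theoretical and assume exact real arithmetic.

Several ingredients are borrowed.

- Enlarging a system by Jacobian minors is the Thom–Boardman construction [2]. It is used numerically in [11], and related deflation methods appear in [10, 14].
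- Following a cluster by Newton steps, and doing more work only when it splits, goes back at least to Renegar [16]. Our safeguard calls his algorithm from [17].
- Combining Taylor approximation with semialgebraic finiteness is Yomdin's technique [20].

Our notation is as follows. Vector norms are Euclidean, and $D(x,\delta)$ is the closed ball with center $x$ and radius $\delta$. For a matrix $\Lambda$, we set $\sigma(\Lambda)=\min_{\|\xi\|=1}\|\Lambda\xi\|$, and $\Lambda^\dagger=(\Lambda^T\Lambda)^{-1}\Lambda^T$ if $\sigma(\Lambda)>0$. By $\|F\|_{r,U}$ we mean the supremum on $U$ of the norms of all partial derivatives of orders $0,\dots,r$. Perturbations of $F$ are taken from
$$\mathcal P(r,\eta)=\{F+H\mid H\in C^\infty,\ \|H\|_{r,\mathbf R^n}\le\eta\}.$$
An *operation* is an arithmetic operation, a comparison, or the evaluation of one partial derivative (possibly of order zero) at one point.

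## 2 A Multi-Point Error Bound for MCP

After a perturbation, a point with a tiny residual may be relatively far from every solution (Example 5.2). We therefore use an error bound that does not mention the solution set.

**Definition 2.1** Let $\nu,q\ge1$ be integers and let $M>0$. The mapping $F$ satisfies the *$(\nu,M,q)$ error bound* on $U$ if, for every $\varepsilon\ge0$, the set $\{x\in U\mid R_F(x)\le\varepsilon\}$ can be covered by $\nu$ closed balls of radius $M\varepsilon^{1/q}$.

The centers may depend on $\varepsilon$. Projecting onto lines, we see that
$$Z\subset U\text{ connected},\quad R_F\le\varepsilon\text{ on }Z\quad\Longrightarrow\quad\operatorname{diam}Z\le2\nu M\varepsilon^{1/q}.\tag{2.1}$$

We need only two facts about the mapping $\Psi_S$ of [4]. Its $i$-th component is a locally Lipschitz function of the pair $(x_i,F_i(x))$, which vanishes when this pair satisfies the $i$-th complementarity condition. Also, its 2-regularity at $\bar x$ implies $\|x-\bar x\|=O(\|\Psi_S(x)\|^{1/2})$ near $\bar x$ [4, Theorem 2.1 and (2.6)].

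**Proposition 2.1** *If $\Psi_S$ is 2-regular at a solution $\bar x$, then $F$ satisfies a $(1,M,2)$ error bound near $\bar x$, with the ball centered at $\bar x$.*

**Proof.** Let $m=(\Psi_F(x))_i$. Subtracting $m$ from three numbers with median $m$ makes their median zero. Hence the pair $(x_i-m,F_i(x)-m)$ satisfies the $i$-th complementarity condition. It follows that $\|\Psi_S(x)\|=O(R_F(x))$ near $\bar x$, and so $\|x-\bar x\|\le MR_F(x)^{1/2}$. ∎

A *semialgebraic family* is a family of sets defined by one first-order formula over the reals with real parameters. The following facts are standard [3].

**(S1)** The members of such a family have a bounded number of connected components. The truth of a fixed formula can be decided by a bounded number of operations on its parameters.

**(S2)** A semialgebraic relation has a semialgebraic selection. The members of a semialgebraic family of functions of one variable are $C^\infty$ outside a bounded number of points.

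The next lemma is an elementary case of the Yomdin–Gromov parametrization lemma.

**Lemma 2.1** *Consider a semialgebraic family of subsets of a fixed bounded set in $\mathbf R\times\mathbf R^m$, and fix $r\ge1$ and $\kappa>0$. There exist $c_1,C_1>0$ with the following property. If the projection of a member onto the first axis contains an interval of length $\kappa$, then that member contains the graph of a $C^\infty$ mapping on an interval of length $c_1$, whose derivatives up to order $r$ are bounded by $C_1$.*

**Proof.** Take a selection $\varphi$ that is semialgebraic jointly in the variable and the parameters. By (S1) and (S2), the interval splits into a bounded number of pieces on which $\varphi$ is smooth and every derivative of order at most $r+1$ of every component has constant sign. Keep the longest piece. On it, $|\varphi_i^{(j)}|$ is monotone for $j\le r$.

If $|\varphi_i^{(j-1)}|\le C$ on a subinterval of length $\ell$, monotonicity gives $|\varphi_i^{(j)}|\le6C/\ell$ on its middle third. Apply this successively for $j=1,\dots,r$. ∎

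**Definition 2.2** Let $F\in C^\infty$. A solution $\bar x$ is *stably finite of order* $r\ge1$ if there exist $\eta>0$ and a neighborhood $U$ of $\bar x$ such that MCP($\tilde F$) has finitely many solutions in $U$ for every $\tilde F\in\mathcal P(r,\eta)$. It is *stably finite* if this holds for some $r$.

The perturbed problems may have no solutions, and no common bound on the number of solutions is assumed. Below, an *arc* is a $C^\infty$ curve parametrized by one of the coordinates over a nonempty open interval.

**Theorem 2.1** *Let $F\in C^\infty$, and let $\bar x$ be a solution of MCP($F$). The following are equivalent.*

*(a) The solution $\bar x$ is stably finite.*

*(b) For some $r\ge1$, $\eta>0$ and neighborhood $U$ of $\bar x$, no $\tilde F\in\mathcal P(r,\eta)$ has an arc of solutions in $U$.*

*(c) For some $\nu$, $q$, $\eta'>0$ and neighborhood $U'$ of $\bar x$, every $\tilde F\in\mathcal P(q,\eta')$ satisfies the $(\nu,1,q)$ error bound on $U'$.*

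*If $\bar x$ is stably finite of order $r$, then (c) holds with $q=r+1$.*

**Proof.** Taking $\varepsilon=0$ shows that (c) implies (a). Clearly (a) implies (b) with the same $r$.

Assume (b) with $U=D(\bar x,\rho)$. Let $\tilde F\in\mathcal P(r+1,\eta/2)$ and $x\in D(\bar x,\rho/2)$. Let $T$ be the Taylor polynomial of $\tilde F$ of degree $r$ at $x$. All constants below are independent of $\tilde F$, $x$ and the scale $s$. Choose $\Lambda$ such that
$$\|\tilde F(y)-T(y)\|\le(\Lambda-1)\|y-x\|^{r+1}\qquad\forall\,y\in U,\tag{2.2}$$
and define
$$\mathcal R(x)=\{s>0\mid R_T(y)\le\Lambda s^{r+1}\text{ for some }y\text{ with }\|y-x\|=s\}.$$

We first show that, for some $\bar s\in(0,\rho/4]$, the set $\mathcal R(x)$ contains no interval $[s/2,s]$ with $s\le\bar s$. Suppose that it contains one. By (S1), the set
$$\{y\in D(x,s)\mid R_T(y)\le\Lambda s^{r+1}\}$$
then has a connected component of diameter at least $cs$. For $y$ in this component, put
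$$z=y-\Psi_T(y),\qquad p=T(y)-\Psi_T(y)-T(z).$$
Then $z=\Pi_B(y-T(y))=\Pi_B(z-T(z)-p)$, so $z$ solves MCP($T+p$). Moreover, $\|z-y\|\le\Lambda s^{r+1}$ and $\|p\|\le\Lambda's^{r+1}$ for a constant $\Lambda'$.

For small $s$, the points $z$ form a connected subset of $D(x,2s)$ of diameter at least $cs/2$. Hence the projection of
$$\{(h,w)\mid\|h\|\le2,\ \|w\|\le\Lambda',\ x+sh\text{ solves MCP}(T+s^{r+1}w)\}\tag{2.3}$$
onto some axis $h_i$ contains an interval of length $c/(4\sqrt n)$. By Lemma 2.1, the set (2.3) contains a smooth curve $(h(t),w(t))$, $t\in I$, with $h_i(t)=t$. The interval $I$ has length $c_1$, and the derivatives of the curve up to order $r$ are bounded by a constant.

The mapping $h\mapsto(T-\tilde F)(x+sh)$ and its derivatives up to order $r$ are $O(s^{r+1})$ for $\|h\|\le2$. The same is therefore true of
$$e(t)=s^{r+1}w(t)+(T-\tilde F)(x+sh(t)).$$
Let $\chi$ be a translate of a fixed smooth cutoff, supported inside $I$ and equal to 1 on its middle third. Define
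$$H(z)=(\chi e)\big((z_i-x_i)/s\big).$$
Then $\|H\|_{r,\mathbf R^n}\le Cs$, so $\tilde F+H\in\mathcal P(r,\eta)$ for small $s$. At $z=x+sh(t)$, with $t$ in the middle third of $I$, we have $(\tilde F+H)(z)=T(z)+s^{r+1}w(t)$. These points form an arc of solutions in $U$, contrary to (b). This proves the claim.

By (S1) and the claim, $\mathcal R(x)\cap(0,\bar s]$ is a union of at most $\nu_1$ intervals, where $\nu_1$ is a constant. Within each interval, the ratio of any two numbers is at most 2.

Set $U'=D(\bar x,\bar s/2)$ and fix $\varepsilon\ge0$. Let $Y\subset U'$ be a finite set on which $R_{\tilde F}\le\varepsilon$, with pairwise distances greater than $\varepsilon^{1/(r+1)}$. By (2.2),
$$\|y-x\|\in\mathcal R(x)\cap(0,\bar s]\qquad\text{for all distinct }x,y\in Y.\tag{2.4}$$

Any bounded subset of $\mathbf R^n$ splits into at most $c_n$ parts, each with at most one eighth of its diameter. Thus there are sets $Y=Y_0\supset Y_1\supset\cdots$ with $|Y_j|\ge|Y|/c_n^j$, whose diameters satisfy $d_{j+1}\le d_j/8$.

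Suppose that $|Y|>c_n^{\nu_1}$, and take $x\in Y_{\nu_1}$. For every $j\le\nu_1$ we have $d_j>0$, and some $y_j\in Y_j$ satisfies $d_j/2\le\|y_j-x\|\le d_j$. These $\nu_1+1$ distances have successive ratios of at least 4. By (2.4) they lie in $\nu_1+1$ different intervals, which is impossible.

Hence $|Y|\le\nu:=c_n^{\nu_1}$. The points of a maximal such set $Y$ are the centers required in (c). ∎

We next give an algebraic test for stable finiteness. For $A_+\subset J\subset A$, regard $F_J(\bar x+h)$ as a function of $h_J$, the other components of $h$ being zero. Its *multiplicity* $\mu_J$ is the codimension in $\mathbf R[[h_J]]$ of the ideal generated by the Taylor series of its components. The proof below is the classical semicontinuity argument for multiplicity.

**Proposition 2.2** *Let $F\in C^\infty$. If all $\mu_J$ are finite, then $\bar x$ is stably finite of order $r=\max_J\mu_J$.*

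**Proof.** Let $\eta$ and a closed ball $U$ about $\bar x$ be small, and let $\tilde F\in\mathcal P(r,\eta)$. For a solution $y\in U$, put $J=\{i\mid l_i<y_i<u_i\}$. Then $A_+\subset J\subset A$, the vector $y-\bar x$ is supported in $J$, and $\tilde F_J(y)=0$. By compactness, it suffices to show that all zeros in $U$ of each of these square systems are isolated.

Let $\mathfrak m$ be the maximal ideal of $\mathbf R[[h_J]]$. In $\mathbf R[[h_J]]/\mathfrak m^{r+1}$, let $\mathcal I$ be the ideal generated by the Taylor polynomials of $\tilde F_J$ at $y$. It is the range of a matrix that depends continuously on the Taylor coefficients. Its codimension is at most $r$ at $(F,\bar x)$, and hence also at $(\tilde F,y)$.

The chain $\mathcal I+\mathfrak m^j$, $j=0,\dots,r+1$, therefore cannot decrease strictly at every step. So $\mathfrak m^j\subset\mathcal I+\mathfrak m^{j+1}$ for some $j\le r$. At any nearby zero $y+h$, this gives $\|h\|^j=O(\|h\|^{j+1})$. Thus $y$ is isolated. ∎

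Germs of infinite multiplicity form a set of infinite codimension [19]. In this sense, the hypothesis of Proposition 2.2 excludes only exceptional singularities.

## 3 A Stable Active-Set Newton Method

Fix an integer $q\ge1$. Let $\mathcal G_0$ be the list of the functions $F_i$, $x_i-l_i$ and $x_i-u_i$, with infinite bounds omitted. Obtain $\mathcal G_{j+1}$ by appending to $\mathcal G_j$ all determinants
$$\det\frac{\partial(g_1,\dots,g_p)}{\partial(x_{i_1},\dots,x_{i_p})},\qquad1\le p\le n,\quad g_1,\dots,g_p\in\mathcal G_j.$$
The length of $\mathcal G_j$ is bounded in terms of $n$ and $j$. Its members involve derivatives of $F$ of order at most $j$.

From now on, $T_x$ is the Taylor polynomial of $F$ of degree $2q+1$ at $x$, and
$$S(x,\delta)=\{y\in D(x,\delta)\mid R_{T_x}(y)\le\delta^{2q+1}\}.$$
These sets form a semialgebraic family. Its parameters are $x$, $\delta$, the finite bounds and the Taylor coefficients. We use Renegar's theorem [17] in the following form.

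**(S3)** Fix a semialgebraic family. Given the parameters of a member $S\subset D(x,\delta)$ and a number $0<\varepsilon<\delta$, one can compute in $O(\log\log(3+\delta/\varepsilon))$ operations a set of boundedly many points such that each of them is within $\varepsilon$ of $S$, and each connected component of $S$ is at distance at most $\varepsilon$ from one of them.

**Algorithm 3.1** Choose $x^0$ and $\delta_0\in(0,1)$. Set $X_0=\{x^0\}$ and $\delta_k=\delta_0^{2^k}$. At iteration $k$, write $\delta=\delta_k$ and compute the *successors* of each $x\in X_k$ as follows.

1. *Exclusion.* If $S(x,\delta)=\emptyset$, then $x$ has no successor, and Steps 2 and 3 are skipped.

2. *Active-set step.* Let $G_j$ be the mapping formed by those $g\in\mathcal G_j$ with $|g(x)|\le\delta^{1/2}$. Take the least $j\le q-1$ with $\sigma(G_j'(x))\ge\delta^{1/3}$, and compute
$$x'=x-G_j'(x)^\dagger G_j(x),\qquad x^+=x'-G_j'(x')^\dagger G_j(x').$$
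The step succeeds if such $j$ exists, $x'\in D(x,3\delta)$, $\sigma(G_j'(x'))>0$, and
$$S(x,\delta)\subset D(x^+,\delta^2/8).\tag{3.1}$$
In that case, $x^+$ is the only successor.

3. *Splitting.* If Step 2 fails, the successors are the points given by (S3) for $S(x,\delta)$ with $\varepsilon=\delta^2/16$.

Let $X_{k+1}$ be a maximal subset of all the successors with pairwise distances greater than $\delta^2/2$. Stop if it is empty.

By (S1), Steps 1 and 2 take a bounded number of operations. For $j=0$, Step 2 applies the Gauss–Newton method to the system of [4], with the active bounds kept as equations.

We attach each point of $X_{k+1}$ to one point of $X_k$ that produced it. This defines a tree, whose paths $x^0,x^1,\dots$ we call *chains*.

The analysis uses the following assumption.

**(H)** $F$ is $C^{2q+2}$ near $U=D(x^0,5\delta_0)$, $\|F\|_{2q+2,U}\le L$, and $F$ satisfies the $(\nu,M,q)$ error bound on $U$.

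In Propositions 3.1–3.4 we assume (H) and $\delta_0\le\bar\delta$. The sufficiently small number $\bar\delta\le1/16$, and the positive constants $c$ and $C$, depend only on $n,q,\nu,M,L$.

**Proposition 3.1** *For every $k$, we have $|X_k|\le\nu$, and each solution in $D(x^0,\delta_0)$ is within $\delta_k$ of a point of $X_k$. For $k\ge1$, we have $R_F\le C\delta_k$ on $X_k$. Along any chain,*
$$\|x^m-x^k\|\le2\delta_k\qquad\forall\,m\ge k.\tag{3.2}$$

**Proof.** Each successor of $x\in X_k$ is within $\delta^2/8$ of $S(x,\delta)$, where $\delta=\delta_k$. It is thus within $\delta+\delta^2/8$ of $x$. Summation gives (3.2), and in particular $X_k\subset D(x^0,2\delta_0)$.

On $D(x,\delta)$ we have $|R_F-R_{T_x}|\le C\delta^{2q+2}\le\delta^{2q+1}$. Hence $S(x,\delta)$ contains all solutions in $D(x,\delta)$, and
$$R_F\le2\delta^{2q+1}\quad\text{on }S(x,\delta).\tag{3.3}$$
Since $R_F$ is Lipschitz, the residual estimate follows.

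By (3.3), the union of the sets $S(x,\delta)$, $x\in X_k$, is covered by $\nu$ balls of radius
$$M(2\delta^{2q+1})^{1/q}\le\delta^2/(32\nu).$$
All successors therefore lie in $\nu$ balls of radius $\delta^2/4$. Each of these balls contains at most one point of $X_{k+1}$.

By (2.1), the components of $S(x,\delta)$ have diameter at most $\delta^2/16$. After either Step 2 or Step 3, every point of $S(x,\delta)$ is thus within $\delta^2/8$ of a successor. That successor is within $\delta^2/2$ of $X_{k+1}$. The assertion about solutions follows by induction. ∎

It remains to show that Step 3 is rarely needed. Put $K=(q+1)^2\ge4$. Given a point $\tilde x$ and a scale $\delta$, call a function $g$ *small* if $|g(\tilde x)|\le\delta^K$, and *large* if $|g(\tilde x)|\ge\delta^{1/K}$. We say that $\delta$ is *separating* for $\tilde x$ if every member of $\mathcal G_q$ is either small or large.

The next result replaces weak regularity. The point $\tilde x$ need not be a solution, and the small functions need not have a common zero.

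**Proposition 3.2** *Let $\delta\le\delta_0$ be separating for $\tilde x\in D(x^0,2\delta_0)$, and let $R_F(\tilde x)<\delta^{1/K}$. Then some $n$ small members of $\mathcal G_{q-1}$ have a large Jacobian determinant.*

**Proof.** We build a list of pairs $(g_1,i_1),\dots,(g_p,i_p)$ for which $\det\partial(g_1,\dots,g_p)/\partial(x_{i_1},\dots,x_{i_p})$ is large. Start with the empty list, whose determinant is 1. At stage $j=0,\dots,q-1$, append pairs $(g,i)$ with small $g\in\mathcal G_j$, one at a time, for as long as the determinant can be kept large.

Let $p_j$, $\Delta_j$ and $P_j=\{i_1,\dots,i_{p_j}\}$ be the length, the determinant and the index set at the end of stage $j$. We must show that $p_{q-1}=n$. Suppose instead that there exists $i_*\notin P_{q-1}$.

For $i\notin P_j$, define a vector field $V_{j,i}$ by
$$V_{j,i}\,g=\det\frac{\partial(g_1,\dots,g_{p_j},g)}{\partial(x_{i_1},\dots,x_{i_{p_j}},x_i)}.$$
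Stage $j$ could not be continued, and $\delta$ is separating. Therefore
$$g\in\mathcal G_j\text{ small}\quad\Longrightarrow\quad V_{j,i}\,g\in\mathcal G_{j+1}\text{ small}.\tag{3.4}$$

Set $V=V_{q-1,i_*}$. On $D(\tilde x,\delta)$ we have $|\Delta_j|\ge\delta^{1/K}/2$, and
$$\Delta_jV=\sum_{i\notin P_j}(Vx_i)\,V_{j,i}.\tag{3.5}$$
Indeed, both sides annihilate $g_1,\dots,g_{p_j}$ and agree on every $x_i$ with $i\notin P_j$. These $n$ functions have independent differentials on the ball.

Let $W=\Delta_0\cdots\Delta_{q-1}V$. By (3.4) and (3.5), if $g\in\mathcal G_j$ is small and $j\le q-1$, then $Wg$ is a combination of small members of $\mathcal G_{j+1}$. The coefficients are polynomials in the derivatives of $F$ of order at most $q$.

Take a small $f\in\mathcal G_0$. By the Leibniz rule and induction on $s\le q$, the function $W^sf$ is a combination of small members of $\mathcal G_s$. Its coefficients are polynomials in the derivatives of $F$ of order at most $2q$, taken from a finite list that depends only on $n$ and $q$. The function $W^{q+1}f$ is itself such a polynomial. Hence
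$$|W^sf(\tilde x)|\le C\delta^K\quad(0\le s\le q),\qquad|W^{q+1}f|\le C\quad\text{on }D(\tilde x,\delta).$$

Let $\gamma$ be the integral curve of $W$ with $\gamma(0)=\tilde x$. Since $W$ is bounded by a constant, $\gamma(t)\in D(\tilde x,\delta)$ for $0\le t\le c\delta$. On this interval, Taylor's formula gives $|f(\gamma(t))|\le C\delta^{q+1}$ for all small $f\in\mathcal G_0$. The large members of $\mathcal G_0$ keep their signs.

Count infinite values as large. Since $R_F(\tilde x)<\delta^{1/K}$, each triple $x_i-l_i$, $F_i$, $x_i-u_i$ has at most one large positive member and at most one large negative member. Taking medians, we obtain $R_F(\gamma(t))\le C\delta^{q+1}$. By (2.1), this piece of $\gamma$ has diameter at most $C\delta^{1+1/q}$.

On the other hand, $Wx_{i_*}=(\Delta_0\cdots\Delta_{q-1})\Delta_{q-1}$ has constant sign on the ball, and its modulus is at least $c\delta^{(q+1)/K}=c\delta^{1/(q+1)}$. So the diameter is at least $c\delta^{1+1/(q+1)}$. For small $\bar\delta$, the two estimates contradict each other. ∎

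Call an index $k$ *crowded* for $\tilde x$ if some $y$ satisfies
$$\delta_k^2/16\le\|y-\tilde x\|\le3\delta_k,\qquad R_F(y)\le2\delta_k^{2q+1}.\tag{3.6}$$
Call $k$ *good* for $\tilde x$ if it is not crowded and $\delta_k$ is separating.

**Proposition 3.3** *For every $\tilde x\in D(x^0,2\delta_0)$, at most $C$ indices are not good.*

**Proof.** The number $\log(1/\delta_k)$ doubles at each iteration. For a fixed $g\in\mathcal G_q$, the inequalities $\delta_k^K<|g(\tilde x)|<\delta_k^{1/K}$ therefore hold for at most $2\log_2K+1$ indices. This bounds the number of scales that are not separating.

To count the crowded indices, let $\Lambda=2\cdot4^{2q+1}+1$ and define
$$\mathcal R=\{s\in(0,3\delta_0]\mid R_{T_{\tilde x}}(y)\le\Lambda s^{q+1/2}\text{ for some }y\text{ with }\|y-\tilde x\|=s\}.$$
For $\|y-\tilde x\|=s\le3\delta_0$, the Taylor remainder is at most $Cs^{2q+2}\le s^{q+1/2}$. If (3.6) holds, then $\delta_k\le4\sqrt s$, and consequently $s\in\mathcal R$. By (S1), $\mathcal R$ is a union of a bounded number of intervals.

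Suppose that $[s/2,s]\subset\mathcal R$. The corresponding points $y$ lie in $U$ and satisfy $R_F(y)\le(\Lambda+1)s^{q+1/2}$. They are covered by $\nu$ balls of radius $Cs^{1+1/(2q)}$. Their distances from $\tilde x$ thus fill a set of measure at most $2\nu Cs^{1+1/(2q)}<s/2$, a contradiction.

Each interval of $\mathcal R$ is therefore contained in some $[s/2,s]$ with $s\le3\delta_0$. It can meet $[\delta_k^2/16,3\delta_k]$ only if $s/6\le\delta_k\le4\sqrt s$. This happens for at most two indices, because $\delta_k\le4\sqrt s$ implies $\delta_{k+2}\le256s^2<s/6$. ∎

**Proposition 3.4** *Let $k$ be good for $\tilde x\in D(x^0,2\delta_0)$, and let $R_F(\tilde x)<\delta_k^{1/K}$. If $x\in X_k$ and $\|x-\tilde x\|\le2\delta_k$, then each $G_j$ consists exactly of the small members of $\mathcal G_j$, and Step 3 is not executed at $x$.*

**Proof.** Write $\delta=\delta_k$. A small function satisfies $|g(x)|\le\delta^K+C\delta\le\delta^{1/2}$. A large one satisfies $|g(x)|\ge\delta^{1/K}-C\delta>\delta^{1/2}$. This proves the first assertion.

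By Proposition 3.2,
$$\sigma(G_{q-1}'(x))\ge c\delta^{1/K}-C\delta\ge\delta^{1/3}.$$
So Step 2, if it is reached, selects some $G=G_j$. We have $\|G(\tilde x)\|\le C\delta^4$, and $\sigma(G')\ge\delta^{1/3}/2$ on $D(x,3\delta)$. A Gauss–Newton step from a point $y$ of this ball gives
$$\|y-G'(y)^\dagger G(y)-\tilde x\|\le\frac{\|G(y)+G'(y)(\tilde x-y)\|}{\sigma(G'(y))}\le\frac{C\|y-\tilde x\|^2+\|G(\tilde x)\|}{\sigma(G'(y))}.\tag{3.7}$$
Thus $\|x'-\tilde x\|\le C\delta^{5/3}\le\delta$, and $x'\in D(x,3\delta)$. Applying (3.7) again, we get $\|x^+-\tilde x\|\le C\delta^3\le\delta^2/16$.

Since $k$ is not crowded, (3.3) implies $S(x,\delta)\subset D(\tilde x,\delta^2/16)$. Hence (3.1) holds. ∎

We can now state the main result.

**Theorem 3.1** *Given $n,q,\nu,M,L$, there exist $\bar\delta>0$ and $C>0$ such that, whenever $\delta_0\le\bar\delta$ and* (H) *holds, Algorithm 3.1 has the following properties.*

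*(a) The set $X_k\subset D(x^0,2\delta_0)$ has at most $\nu$ points. Every solution in $D(x^0,\delta_0)$ is within $\delta_0^{2^k}$ of one of them. For $k\ge1$, they all have residual at most $C\delta_0^{2^k}$. In particular, the algorithm stops only if $D(x^0,\delta_0)$ contains no solution.*

*(b) Step 3 is executed at most $C$ times in the entire run. For $0<\varepsilon<\delta_0$, the algorithm stops or reaches $\delta_k\le\varepsilon$ within $C\log\log(1/\varepsilon)$ operations.*

*(c) If the algorithm does not stop, the sets $X_k$ eventually consist of a fixed number of chains. Each chain is eventually generated by the Gauss–Newton method for a fixed system, and converges Q-quadratically to a solution. That system is $G_0$ if, and only if, the solution is weakly regular.*

**Proof.** Part (a) is Proposition 3.1.

For (b), take a chain $x^0,\dots,x^m$ with $m\ge1$, and set $\tilde x=x^m$. For $k<m$, we have $\|x^k-\tilde x\|\le2\delta_k$ and $R_F(\tilde x)\le C\delta_m<\delta_k^{1/K}$. By Propositions 3.3 and 3.4, Step 3 is executed at no more than $b$ points of the chain, where $b$ depends only on $n,q,\nu,M,L$.

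The tree branches only at such points, and each of them has at most $\nu$ children. Their total number is therefore at most $1+\nu+\dots+\nu^{b-1}$.

There are $O(\log\log(1/\varepsilon))$ iterations with $\delta_k>\varepsilon$. Apart from Step 3, each has bounded cost. By (S3), each execution of Step 3 during these iterations costs $O(\log\log(1/\varepsilon))$. This proves (b).

For (c), note that $|X_k|$ is nonincreasing after the last splitting, and so is eventually constant. From then on, each point has exactly one child, produced by Step 2. By (3.2) and (a), each infinite chain converges to a solution $x^*$, with $\|x^k-x^*\|\le2\delta_k$.

All large $k$ are good for $x^*$, and the small functions are then exactly those vanishing at $x^*$. By Proposition 3.4, the mappings $G_j$ no longer change. By Proposition 3.2, $G_{q-1}'(x^*)$ is injective.

If $G_j'(x^*)$ is not injective, then $\sigma(G_j'(x^k))=O(\delta_k)$, which is eventually less than $\delta_k^{1/3}$. If it is injective, then $\sigma(G_j'(x^k))$ has a positive limit. Step 2 thus eventually selects the least $j$ for which $G_j'(x^*)$ is injective. Quadratic convergence follows from (3.7) with $\tilde x=x^*$.

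Finally, $G_0$ consists of the components of $F$ vanishing at $x^*$ and the bounds active there. Its Jacobian is injective exactly when $x^*$ is weakly regular. ∎

Combining this with the error bound of Section 2 gives stability under perturbations.

**Theorem 3.2** *Let $F\in C^\infty$, let $\bar x$ be stably finite of order $r$, and set $q=r+1$. There exist $\eta,\bar\delta,C>0$ and $\nu$ such that assertions (a)–(c) of Theorem 3.1 hold, with these same constants, for every problem MCP($\tilde F$) with $\tilde F\in\mathcal P(2r+4,\eta)$, every $x^0\in D(\bar x,\bar\delta)$, and every $\delta_0\le\bar\delta$.*

**Proof.** Take $\nu$, $\eta=\eta'$ and a ball $U'$ from Theorem 2.1(c). Put $L=\|F\|_{2r+4,U'}+\eta$ and $M=1$. Reduce the number $\bar\delta$ of Theorem 3.1 so that $D(\bar x,6\bar\delta)\subset U'$. Then (H) holds for all the stated $\tilde F$, $x^0$ and $\delta_0$. ∎

The setting of [4, Theorem 3.1] falls under the case $\nu=1$, $q=2$ of Theorem 3.1.

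**Corollary 3.1** *Let $F$ be $C^6$ near a solution $\bar x$ at which $\Psi_S$ is 2-regular. For $x^0\ne\bar x$ close enough to $\bar x$, take $q=2$ and $\delta_0=R_F(x^0)^{1/3}$. Then Algorithm 3.1 never executes Step 3, and it generates a single sequence converging Q-quadratically to $\bar x$. If $\bar x$ is also weakly regular, then $j=0$ at every iteration.*

**Proof.** By Proposition 2.1, (H) holds with $\nu=1$, and $\|x^0-\bar x\|\le M\delta_0^{3/2}\le\delta_0$. Theorem 3.1 gives $X_k=\{x^k\}$, the estimate $\|x^k-\bar x\|\le\delta_k$, and the quadratic rate.

For small $\delta_0$, every $\delta_k$ is separating for $\bar x$, and the small functions are those vanishing at $\bar x$. No index is crowded, since $R_F(y)\le2\delta_k^5$ implies $\|y-\bar x\|\le C\delta_k^{5/2}<\delta_k^2/16$. So Proposition 3.4 applies at every iteration. Under weak regularity, $\sigma(G_0'(x^k))$ is bounded away from zero, and $j=0$ is selected. ∎

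## 4 Necessity of Stable Finiteness

Enclosing all solutions in finitely many shrinking balls obviously requires finitely many solutions. We show that stable finiteness is necessary even for the easier task of finding one nearby point with a small residual. The proof ends with a standard resisting-oracle argument [15].

**Theorem 4.1** *Let $F\in C^\infty$, and suppose that the solution $\bar x$ is not stably finite. For any $r\ge1$, $\eta>0$ and $\bar\delta>0$, there exist $x^0\in D(\bar x,\bar\delta)$, $\delta_0\in(0,\bar\delta]$ and $c>0$ such that the following holds for all small $\varepsilon>0$.*

*Suppose that a deterministic method returns a point $x\in D(x^0,2\delta_0)$ with $R_{\tilde F}(x)\le\varepsilon$ for every $\tilde F\in\mathcal P(r,\eta)$ having a solution in $D(x^0,\delta_0)$. Then, in the worst case, it evaluates $\tilde F$ at no fewer than $c\varepsilon^{-1/r}$ points, even if each evaluation supplies the derivatives of all orders.*

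**Proof.** By Theorem 2.1, some $\hat F\in\mathcal P(r,\eta/4)$ has an arc $\gamma$ of solutions in $D(\bar x,\bar\delta)$. Renumber the coordinates so that $\gamma_1(t)=t$.

Choose $t_0$ at which $J=\{i\mid l_i<\gamma_i(t_0)<u_i\}$ has the largest cardinality, and put $x^0=\gamma(t_0)$. Near $t_0$ this index set does not change, and $\gamma_i$ is constant for $i\notin J$. In particular, $1\in J$.

We make two small changes to $\hat F$, keeping it in $\mathcal P(r,\eta/2)$. First, for $i\notin J$, add to $\hat F_i$ a constant that is positive at a lower bound and negative at an upper bound. Second, add $\lambda(x-\gamma(x_1))$ multiplied by a cutoff equal to 1 near $x^0$. Choose the small number $\lambda$ so that the principal submatrix of $\hat F'(x^0)$ indexed by $J\setminus\{1\}$ becomes nonsingular. Near $x^0$, the arc still consists of solutions.

If $\delta_0$ is small, then on $D(x^0,2\delta_0)$ the components of $\Psi=\Psi_{\hat F}$ are $\hat F_i$ for $i\in J$ and $x_i-x_i^0$ for $i\notin J$. Moreover, $\Psi_{\hat F+\tau e^1}=\Psi+\tau e^1$ there for small $\tau$, where $e^1$ is the first unit vector.

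The mapping $\Theta=(\Psi_2,\dots,\Psi_n)$ has a nonsingular Jacobian with respect to $(x_2,\dots,x_n)$ at $x^0$, and $\Psi$ vanishes on the arc. Reducing $\delta_0$, we obtain
$$|\Psi_1(x)|\le C\|x-\gamma(x_1)\|\le C_0\|\Theta(x)\|\qquad\forall\,x\in D(x^0,2\delta_0).$$
Hence, for small $\tau>0$,
$$\tau\le|\Psi_1(x)+\tau|+C_0\|\Theta(x)\|\le(1+C_0)R_{\hat F+\tau e^1}(x).$$
Take $\tau=2(1+C_0)\varepsilon$. Then $\hat F+\tau e^1$ has residual at least $2\varepsilon$ throughout $D(x^0,2\delta_0)$.

Fix a smooth $\chi$ with $\chi(0)=1$ and compact support in $(-1,1)$, and define
$$\tilde F_t(x)=\hat F(x)+\tau\big(1-\chi((x_1-t)/h)\big)e^1,\qquad h=C_1\varepsilon^{1/r}.$$
For a large constant $C_1$ and small $\varepsilon$, we have $\tilde F_t\in\mathcal P(r,\eta)$. For $t$ in a fixed interval about $t_0$, the point $\gamma(t)$ lies in $D(x^0,\delta_0)$ and solves MCP($\tilde F_t$). We can choose $m\ge c'\varepsilon^{-1/r}$ such values of $t$ whose slabs $\{|x_1-t|<h\}$ are disjoint.

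Suppose that the method always uses at most $m-2$ evaluations. Answer its first $m-2$ requests, or all of them if there are fewer, according to $\hat F+\tau e^1$. At least two slabs contain no evaluation point. On the two corresponding problems the method receives these same answers, and so returns the same point. This point lies outside one of the two slabs. For that problem its residual is at least $2\varepsilon$, a contradiction. ∎

For $C^\infty$ data, Theorems 3.2 and 4.1 give a dichotomy for the uniform local cost over perturbations. At a stably finite solution, it is $O(\log\log(1/\varepsilon))$ on some $\mathcal P(r,\eta)$. At any other solution, it is at least of order $\varepsilon^{-1/r}$ on every $\mathcal P(r,\eta)$.

## 5 Comparisons and Examples

We first show that the theorem of [4] is not uniform, even at a stably finite solution.

**Example 5.1** Let $B=\mathbf R^2_+$ and $F_a(x)=((x_1-1)^2-a^2,\ x_1+x_2-1)$. For $a=0$ this is [4, Example 3.1], and $\bar x=(1,0)$ satisfies both assumptions of [4, Theorem 3.1].

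For small $a>0$, the nearby solutions are $(1+a,0)$ and $(1-a,a)$. Both are strictly complementary and have nonsingular reduced Jacobians. Start the method of [4] at $\bar x$, which is within $2a$ of each of them. Here $\|\Psi_S\|=2a^2$, and the threshold $-1/\log(2a^2)$ used in [4] gives $A=\{1,2\}$ and $A_+=\{1\}$. With $h=x_1-1$, the reduced system is
$$h^2-a^2=0,\qquad h=0.$$
It is inconsistent, and the Gauss–Newton iteration stays at $h=0$. The radius of convergence at either solution is thus less than $2a$.

For $F_0$, both multiplicities $\mu_J$ equal 2. By Proposition 2.2 and Theorem 3.2, Algorithm 3.1 encloses both solutions with a radius and a cost bound independent of small $a$.

The next example shows why an ordinary error bound cannot replace Definition 2.1.

**Example 5.2** Let $B=\mathbf R^2\times\mathbf R_+$ and $F(x)=(x_1^3,x_2^3,x_3^3)$. At $\bar x=0$, both weak regularity and 2-regularity fail. Since $\mu_J=3^{|J|}$, Theorem 3.2 applies.

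Near the origin, replace $F_1$ by $(x_1-a)(x_1^2+b^2)$, where $0<b<a$ are small. The only nearby solution is $(a,0,0)$, whereas the residual at the origin is $ab^2$. Letting $b\to0$ shows that no Hölder estimate of the distance to the solution set holds uniformly.

The assumptions of [4] suffice for Theorem 3.1, but not for the stability conclusion of Theorem 3.2. This limitation applies to every deterministic method.

**Example 5.3** Let $B=\mathbf R^2_+$ and $F(x)=(x_1+x_2,\ x_1+x_2)$. The origin is semistable, so it satisfies both assumptions of [4, Theorem 3.1] by [4, Proposition 3.3]. However, $F-(a,a)$ has a segment of solutions for every $a>0$. Hence Theorem 4.1 applies.

Uniform convergence of Newton's method under perturbations is known for strongly regular generalized equations [5]. The recent semilocal result for MCP in [18] assumes nonsingular principal submatrices, in which case all $\mu_J$ equal 1.

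Fast convergence at degenerate solutions is known under piecewise error bounds [7], under suitable Hölder error bounds [13], and at semiregular zeros [21]. These results allow continua of solutions, which our assumptions exclude. They rely on estimates of the distance to the solution set, and Example 5.2 shows that such estimates need not survive perturbation. For perturbed data, [21] obtains convergence to a stationary point, which need not solve the perturbed problem.

Deflation [10, 11, 14] and the corank-one endgame of [12] treat an exactly singular root. Clusters of zeros of analytic systems are treated in [8] for one variable and in [9] for embedding dimension one. For explicitly given polynomial data, a uniform doubly logarithmic cost already follows from [17]. For holomorphic mappings of bounded multiplicity, [1] contains zero counts and growth estimates related to Theorem 2.1.

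Theorem 3.2 covers real smooth data, complementarity constraints and singularities of any corank. To our knowledge, neither a uniform doubly logarithmic bound in this generality nor its characterization by stable finiteness was previously available.
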